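\documentclass{llncs}
\usepackage{amsmath,amssymb}
\begin{document}
\title{The Price of Unbounded One-Step Gains\\ for an Arbitrary Pool of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study prediction with expert advice when the pool of experts is arbitrary
and the one-step gains are nonnegative and unbounded. We prove that every
method of learning with bounded gains extends to such games, and we find the
worst-case price of the extension. Against an expert whose own gains do not
exceed an unknown number $b$, our algorithm gives up about $\ln^*b$ additional
gains of size $b$, whatever the other experts receive. Here $\ln^*$ is the
iterated logarithm. This bound concerns the expected gain. If the gain
actually received must be large with constant probability, then the number of
gains given up is of order $\ln\ln b$. Both bounds are optimal, the first one
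together with its leading constant.
\end{abstract}

\section{Introduction}\label{intro}

A pool of experts is a measurable space $X$ with a family of admissible
measurable gain functions $X\to[0,\infty)$. At step $t=1,2,\dots$
{\it Learner} chooses an expert, possibly at random. Then an admissible
function $x\mapsto s^x_t$ is disclosed, and Learner receives the gain $s_t$
of the chosen expert. A {\it game} is a sequence of gain functions. It is
fixed in advance unless we say otherwise. The subscript $1\!:\!T$ denotes
summation over the first $T$ steps. Thus $s_{1:T}$ is the {\it realized} gain
of Learner, and $l_{1:T}=E(s_{1:T})$ is the {\it expected} gain.

Most of the theory assumes a known bound on the one-step gains.
V'yugin~\cite{V08} asked what remains true without it. He showed that, already
for two experts, an algorithm which is nearly optimal in bounded games gets
only a small share of the best gain in some unbounded game. He also
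constructed an algorithm which gets a positive share in every game, and a
share close to one if the {\it deviation} of the game is small. The deviation
compares the largest one-step gain with the cumulative gain of the leader.

Later algorithms adapt to an unknown range with much better
bounds~\cite{V11,REGK14,Cut19}; see also~\cite{CMS07}. These bounds still
depend on the largest one-step gain in the whole pool. A single windfall of one
expert therefore cancels the guarantee with respect to all the others. For
finite pools this term can be avoided under moment conditions on every
expert~\cite{MEH25,SI26}. Multi-scale
algorithms~\cite{BDHN19,FKMS17,CLW21} charge each expert for its own range,
which is given in advance.

We ask how small the deviation of {\it one} expert must be for Learner to
match that expert, when the pool is arbitrary and nothing is known about the
size of the gains. For $b\ge1$ define the truncated gain
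$$
s^x_{1:T}[b]=\sum_{t=1}^T\min\{s^x_t,b\}.
$$
It equals $s^x_{1:T}$ if the gains of expert $x$ do not exceed $b$. We look for
bounds
\begin{equation}\label{goal}
l_{1:T}\ge(1-\epsilon)s^x_{1:T}[b]-b\,\kappa(b)
\qquad\mbox{for all $x$, $T$ and $b\ge1$.}
\end{equation}
The {\it overhead} $\kappa(b)$ counts the gains of size $b$ which Learner gives
up. An expert with gains at most $b$ is nearly matched as soon as its own
deviation $b/s^x_{1:T}$ is much less than $1/\kappa(b)$.

Call a pool $(\epsilon,\kappa)$-{\it learnable in bounded games} if for every
$b\ge1$ some algorithm, which knows $b$ and whose own gains are truncated
at $b$, has expected gain at least $(1-\epsilon)s^x_{1:T}[b]-\kappa b$ for all
games, $x$ and $T$. For $n$ experts one can take
$\kappa=O(\epsilon^{-1}\ln n)$~\cite{CL06}. Put $\tau_0=1$,
$\tau_{i+1}=e^{\tau_i}$ and $\ln^*b=\min\{i:\tau_i\ge b\}$.

We prove that for every such pool and every $1<a\le2$ a single algorithm
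satisfies
\begin{equation}\label{main-e}
l_{1:T}\ge(1-2\epsilon)s^x_{1:T}[b]
-ab\left(\kappa+\ln^*b+\frac{C_a}{\epsilon}\right)
\end{equation}
for all games, $x$, $T$ and $b\ge1$, where $C_a$ depends only on $a$. A second
algorithm ensures, in every game and at every given step $T$, that with
probability at least $1-\delta$
\begin{equation}\label{main-r}
s_{1:T}\ge(1-2\epsilon)s^x_{1:T}[b]
-b\left(2\kappa+\frac{C\ln(3/\delta)}{\epsilon^2}\ln\ln(16b)\right)
\end{equation}
for all $x$ and $b\ge1$, where $C$ is an absolute constant. Both algorithms use
the methods for bounded games as black boxes. We also show that one simple
pool requires the term $\ln^*b$ in (\ref{main-e}) and the term $\ln\ln b$ in
(\ref{main-r}).

The closest earlier result is Theorem~1 of Bubeck, Devanur, Huang and
Niazadeh~\cite{BDHN19}. Applied to one algorithm for each range $2^j$, with
prior weights of order $j^{-2}$, it gives the additional overhead
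$O(\epsilon^{-1}\ln(\epsilon^{-1}\ln b))$ for the expected gain. For a known
horizon $T$ this is an additional regret $O(b\sqrt{T\ln(T\ln b)})$. Our bound
gives $O(b(\sqrt T+\ln^*b))$. We know of no earlier bound of the form
(\ref{main-r}).

The negative results are proved in Section~\ref{limits}, and the algorithms are
constructed in Sections~\ref{expected} and~\ref{realized}. In
Appendix~\ref{lip} we apply the results to nonconvex gains on an unbounded
domain.

\section{Limits of learning in games with unbounded gains}\label{limits}

Both negative results use the {\it pool of prices}, which comes from the online
auction of Bar-Yossef, Hildrum and Wu~\cite{BHW02}. The experts are the numbers
$x>0$. A gain function is given by a {\it bid} $v_t\ge1$: we have $s^x_t=x$ if
$x\le v_t$, and $s^x_t=0$ otherwise. This pool is learnable in bounded games
with $\kappa=O(\epsilon^{-1}\ln(2/\epsilon))$; see~\cite{BH05} or the remark
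after Lemma~\ref{weights}.

In this section an algorithm may use any internal randomization, and it may
know a bound $h$ on the bids.

\begin{theorem}\label{low-e}
Let $k=\ln^*h-4\ge1$. For any algorithm there are bids
$v_1,\dots,v_k\in[1,h]$ and a price $b\in[1,h]$ such that
$$
s^b_{1:k}=kb\qquad\mbox{and}\qquad l_{1:k}\le b/4 .
$$
\end{theorem}
{\it Proof}. We iterate the following standard fact from online search
(cf.~\cite{EFKT01}).

\begin{lemma}\label{one-step}
For any random price $x$ and any $0<u<w$ there is $v\in[u,w]$ such that
$E(x\,1_{x\le v})\le v/\ln(w/u)$.
\end{lemma}
{\it Proof}. We have
$$
\int_u^wE(x\,1_{x\le v})\frac{dv}{v^2}\le
E\left(x\int_x^\infty\frac{dv}{v^2}\right)=1=
\int_u^w\frac{v}{\ln(w/u)}\,\frac{dv}{v^2}.
$$
So the first integrand cannot exceed the last one everywhere. $\triangle$

Put $h_0=h$ and $h_t=\ln h_{t-1}$. By the choice of $k$ we have
$h_k>\tau_3>20$. Let $H_t=h_{t-1}/h_t^2$ for $1\le t\le k$, and let
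$H_{k+1}=1$. For $1\le t\le k$ we have $H_{t+1}\le h_t$, and therefore
$$
\ln(H_t/H_{t+1})\ge h_t-3\ln h_t\ge h_t/2 .
$$
Set $v_0=h$. The bids $v_1,\dots,v_{t-1}$ determine the distribution of
Learner's price at step $t$. By Lemma~\ref{one-step} we can choose
$$
v_t\in[v_{t-1}H_{t+1}/H_t,\ v_{t-1}]\qquad\mbox{with}\qquad l_t\le2v_t/h_t .
$$
Let $b=v_k$. Then $v_t\le bH_{t+1}$ for $0\le t\le k$. In particular,
$b\ge h/H_1\ge1$. All bids are at least $b$, so $s^b_{1:k}=kb$. Finally,
$$
l_{1:k}\le b\left(\frac2{h_k}+\sum_{t=1}^{k-1}\frac2{h_{t+1}^2}\right)
\le\frac{3b}{h_k}\le\frac b4 . \qquad\triangle
$$

Thus a nondecreasing overhead in (\ref{goal}) must satisfy
$\kappa(h)\ge(1-\epsilon)\ln^*h-5$. If the game is continued with bids equal
to $b$, the regret with respect to the price $b$ remains at least
$(\ln^*h-5)b$ forever.

The realized gain is much harder to protect.

\begin{theorem}\label{low-r}
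Let $h\ge3$, and let $k$ be a positive integer. For any algorithm there are
bids $v_1,\dots,v_T\in[1,h]$ and a price $b\in[1,h]$ such that
$$
s^b_{1:T}=kb\qquad\mbox{and}\qquad
P\{s_{1:T}>b\}\le9(\ln h)^{-\frac1{2k}} .
$$
\end{theorem}
{\it Proof}. Denote the last bound by $\theta$. If $\theta\ge1$, take $k$ bids
equal to 1. Otherwise let $z=\lceil k/\theta\rceil$ and $N=\binom{k+z}{k}$.
Then
$$
N\le\left(e(k+z)/k\right)^k\le(9/\theta)^k=\sqrt{\ln h}.
$$
Since $2\ln N\le N$, it follows that $N^{2N}\le h$.

Number the binary words with $k$ ones and $z$ zeros from 1 to $N$ in the
lexicographic order. Word number $i$ has the {\it price} $N^{2i}$ and the
{\it cell} $(N^{2i-1},N^{2i+1}]$. The words with a given prefix $u$ have
consecutive numbers. We call them the {\it block} of $u$.

We construct prefixes $u_0,u_1,\dots$ together with the bids. The prefix $u_0$
is empty. Suppose that $u_{t-1}$ has fewer than $k$ ones. Append zeros to it
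until it has $z$ zeros, and call the result $u'$. Each prefix of $u'$ of the
form $w0$ gives a {\it candidate} $w1$. There are $z$ candidates, and their
blocks are nonempty and pairwise disjoint. The earlier bids determine the
unconditional distribution of Learner's price at step $t$. Hence for some
candidate this price falls in the cells of its block with probability at most
$1/z$. Let $u_t$ be such a candidate, and let $v_t$ be the price of the last
word of its block.

The first word of the block of $u_{t-1}$ begins with $u'$. So it precedes every
word of the block of $u_t$. Consequently the $u_t$ are distinct, and after
$T<N$ steps we reach a prefix $u_T$ with $k$ ones. Its block consists of one
word. Let $b$ be the price of this word.

Call a step $t\ge1$ {\it essential} if $u_t$ is a prefix of $u_T$. By induction
on $t$, every prefix of $u_t$ which ends with 1 occurs among $u_1,\dots,u_t$.
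So there are exactly $k$ essential steps. At these steps $v_t\ge b$. At any
other step the final word lies outside the block of $u_t$ and does not precede
its first word. Then it follows the whole block, and $v_t\le b/N^2$. In
particular, $s^b_{1:T}=kb$.

Learner can gain more than $b/N$ only at an essential step, and only with a
price in $(b/N,v_t]$. This interval is covered by the cells of the block of
$u_t$. So with probability at least $1-k/z\ge1-\theta$ every one-step gain of
Learner is at most $b/N$. In this case $s_{1:T}\le b$. $\triangle$

If $k=o(\ln\ln h)$, the probability in Theorem~\ref{low-r} tends to zero. So an
overhead $o(\ln\ln b)$ does not secure any fixed positive share with any fixed
positive probability. In both theorems the price $b$ need not be the best
expert: a higher price may be ahead because of fewer but larger gains.

{\bf Remark}. Unbounded losses, as in the zero sum games of~\cite{V08}, cost
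more, by a known doubling argument (cf.~\cite{SM12,BDHN19}). Let one expert
always gain 0 and the other gain $\pm b$. If $l_{1:t}\ge-\kappa_0$ is always
required, then the second expert has probability at most
$(\kappa_0+l_{1:t-1})/b$ at step $t$. Hence $l_{1:t}\le2^t\kappa_0$, and about
$\log_2(b/\kappa_0)$ gains are lost.

\section{Optimal algorithm for the expected gain}\label{expected}

Fix $1<a\le2$ and put $c_j=a^j$, $j=0,1,\dots$. In this section $C$ denotes
constants which depend only on $a$ and may differ from line to line.

Let $A_0,A_1,\dots$ be arbitrary algorithms. We regard $A_j$ as a map from the
past gain functions to distributions on $X$, and call it {\it level} $j$. To
follow level $j$ means to draw an expert from its current distribution. Let
$g^j_t\in[0,c_j]$ be the mean of $\min\{s^x_t,c_j\}$ under this distribution. A
master algorithm which follows level $j$ with probability $P_t(j)$ has expected
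one-step gain at least $\sum_jP_t(j)g^j_t$. In this section $l_t$ denotes this
lower estimate. If it is infinite at some step, all later bounds hold
trivially.

\begin{theorem}\label{up-e}
For any $0<\epsilon\le1$ there is a master algorithm such that, for arbitrary
numbers $g^j_t\in[0,c_j]$ and for all $T$ and $j$,
\begin{equation}\label{master}
l_{1:T}\ge(1-\epsilon)g^j_{1:T}-c_j\left(\ln^*c_j+\frac C\epsilon\right).
\end{equation}
\end{theorem}

The master searches among the levels whose ranges exceed its own cumulative
gain, and aggregates the other levels. For the aggregation we use a variant of
the multi-scale weights of~\cite{BDHN19}, with the linear factor
of~\cite{CMS07}.

\begin{lemma}\label{weights}
Let finitely many experts have gains $g^j_t\in[0,c_j]$, where the $c_j$ are
arbitrary. Let $\eta_j>0$, $\pi_j>0$ and $\sum_j\pi_j\le1$. Define
$p^j_1=\pi_j$ and
$$
p^j_{t+1}=p^j_t(1+\eta_jg^j_t)e^{-\eta_j\lambda_t},
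$$
where $\lambda_t$ is the least nonnegative number for which
$\sum_jp^j_{t+1}\le1$. Then for all $T$ and $j$
$$
\sum_{t=1}^T\sum_ip^i_tg^i_t\ge\left(1-\frac{\eta_jc_j}2\right)g^j_{1:T}
-\frac{\ln(1/\pi_j)}{\eta_j}-\sum_i\frac{\pi_i}{\eta_i}.
$$
\end{lemma}
{\it Proof}. We have
$p^i_t(1+\eta_ig^i_t)\ge p^i_{t+1}(1+\eta_i\lambda_t)$. Also
$\sum_ip^i_{t+1}=1$ whenever $\lambda_t>0$. Dividing by $\eta_i$ and summing
over $i$ and $t$, we get
$$
\sum_{t=1}^T\sum_ip^i_tg^i_t\ge\lambda_{1:T}-\sum_i\frac{\pi_i}{\eta_i}.
$$
The inequality $p^j_{T+1}\le1$ gives
$\eta_j\lambda_{1:T}\ge\ln\pi_j+\sum_t\ln(1+\eta_jg^j_t)$. It remains to use
$\ln(1+y)\ge y-y^2/2$ for $y\ge0$. $\triangle$

{\bf Remark}. For the pool of prices truncated at $b$, take $\gamma=\epsilon/2$
and the prices $x_i=b(1+\gamma)^{-i}$, $i\ge0$, down to the first one which is
at most 1. The truncated gain of any price is at most $1+\gamma$ times the gain
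of one of them. The lemma with $\eta_i=\gamma/x_i$ and
$\pi_i=\gamma(1+\gamma)^{-i-1}$ gives the overhead
$\kappa=(2+\ln(2/\gamma))/\gamma$.

\medskip
The master has a parameter $0<\mu\le\frac14$. Put
$d=\lceil2\log_a(1/\mu)\rceil$. The {\it capital} is $W_t=1+l_{1:t}$. The
{\it rank} of step $t$ is the integer $r\ge0$ such that
$c_r\le W_{t-1}<c_{r+1}$. The steps of one rank are consecutive and form a
{\it phase}.

\medskip
{\bf Master algorithm}.

\noindent FOR $t=1,2,\dots$

Compute the rank $r$. If a new phase begins, restart the weights of
Lemma~\ref{weights} on the levels $j=0,\dots,r$ with
$$
\eta_j=\frac1{\sqrt{c_jc_r}},\qquad
\pi_j=\frac{a-1}{a+1}\,a^{-|r-d-j|}.
$$

Follow level $j\le r$ with probability $(1-2\mu)p^j_t$, and level $r+m$,
$m\ge1$, with probability $\frac{\mu}{m(m+1)}$. Give the remaining probability
to level 0.

Observe the gains $g^j_t$, and update the weights and the capital.

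\noindent ENDFOR

\medskip
Note that $\sum_j\pi_j\le1$ and that the remaining probability is at least
$\mu$. A learning rate tied to a cumulative gain was used in~\cite{V08}. There
it is the gain of the leader, and here it is the gain of Learner. Repeated
logarithmic narrowing of an unknown scale also occurs in the robust secretary
problem~\cite{BGSZ20}.

\medskip
{\it Proof of Theorem~\ref{up-e}}. Fix $j$ and $T$, and consider only the steps
$t\le T$. Write $g^j_{1:T}=Y'+Y''$, where $Y'$ comes from the steps of rank
$r<j$ and $Y''$ from the steps of rank $r\ge j$.

{\it Steps of rank $r<j$.} The distance $m=j-r$ is positive and does not
increase with time. Put $m_0=0$ and $m_i=\lceil3\tau_i/\ln a\rceil$ for
$i\ge1$. Let group $i$ consist of the steps with $m_{i-1}<m\le m_i$. If
$j\ge1$ and $i=\ln^*c_j$, then $m_i\ge j$. So at most $\ln^*c_j$ groups are
nonempty.

In group $i$ level $j$ has probability at least $\mu/(2m_i^2)$. At the
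beginning of the last step of this group the capital is less than
$c_{r+1}\le c_ja^{-m_{i-1}}$. Hence level $j$ gains at most
$2m_i^2c_ja^{-m_{i-1}}/\mu$ at the earlier steps of the group. It gains at most
$c_j$ at the last step. For $i\ge2$ we have $a^{-m_{i-1}}\le\tau_i^{-3}$ and
$m_i\le C\tau_i$. So the series $\sum_im_i^2a^{-m_{i-1}}$ converges, and
\begin{equation}\label{search}
Y'\le c_j\left(\ln^*c_j+C/\mu\right).
\end{equation}

{\it Steps of rank $r\ge j$.} Consider the phase of rank $r$. Let $Y_r$ be the
gain of level $j$ in this phase, and let $G_r$ be the sum of
$\sum_{i\le r}p^i_tg^i_t$ over its steps. Before the last of these steps the
capital grows by less than $c_{r+1}-c_r\le c_r$. The last step contributes at
most $c_r$ to $G_r$. Since $1-2\mu\ge\frac12$, we get $G_r\le3c_r$.

Put $\alpha=\eta_jc_j/2=\frac12\sqrt{c_j/c_r}$. Then
$(1-\alpha)^{-1}\le1+2\alpha\le2$, and Lemma~\ref{weights} gives
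\begin{equation}\label{phase}
Y_r\le G_r+\sqrt{c_jc_r}\left(3+2\ln\frac1{\pi_j}\right)
+2\sum_{i\le r}\pi_i\sqrt{c_ic_r}.
\end{equation}
We have $1/\mu\le a^{d/2}\le2/\mu$. So for any level $i$, with $u=r-d-i$,
\begin{equation}\label{two}
\sqrt{c_ic_r}\le\mu c_r\,a^{-u/2}\qquad\mbox{and}\qquad
\sqrt{c_ic_r}\le\frac{2c_i}\mu\,a^{u/2}.
\end{equation}
By the first inequality the last sum in (\ref{phase}) is at most
$\mu c_r\sum_{u\in\mathbb Z}a^{-|u|-u/2}\le C\mu c_r$. Now let $u=r-d-j$. Use
the first inequality of (\ref{two}) if $u\ge0$, and the second one if $u<0$.
Then (\ref{phase}) yields
$$
Y_r\le G_r+C(1+|u|)a^{-|u|/2}\left(\frac{c_j}\mu+\mu c_r\right)+C\mu c_r .
$$
Different phases have different values of $u$. Over all phases we have
$\sum c_r\le CW_T$ and $\sum G_r\le l_{1:T}/(1-2\mu)$. Therefore
\begin{equation}\label{track}
Y''\le(1+C\mu)l_{1:T}+Cc_j/\mu .
\end{equation}
Take $\mu=\epsilon/\max\{C,4\}$, with the constant $C$ of (\ref{track}). Adding
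(\ref{search}) and (\ref{track}) and dividing by $1+\epsilon$, we obtain
(\ref{master}). $\triangle$

\begin{corollary}\label{cor-e}
If a pool is $(\epsilon,\kappa)$-learnable in bounded games, then some
algorithm satisfies (\ref{main-e}).

Let $T$ be given. Suppose that for every $c\ge1$ regret at most $cR$ can be
attained in $T$ steps of the game truncated at $c$. Then some algorithm
satisfies, for all $x$ and $b\ge1$,
$$
s^x_{1:T}[b]-l_{1:T}\le ab\left(R+\ln^*b+C\sqrt T\right).
$$
\end{corollary}
{\it Proof}. Let $A_j$ be the algorithm for the game truncated at $c_j$. Apply
(\ref{master}) to the level with $b\le c_j<ab$, and note that
$\ln^*c_j\le\ln^*b+1$. For the second statement take $\epsilon=T^{-1/2}$ and use
$g^j_{1:T}\le c_jT$. $\triangle$

Since $a$ can be arbitrarily close to 1, Theorem~\ref{low-e} shows that the
coefficient of $\ln^*b$ is optimal in the limit of small $\epsilon$.
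Theorem~\ref{up-e} assumes nothing about the algorithms $A_j$. So it also
transfers guarantees with an approximation factor, and guarantees with respect
to changing sequences of experts.

The next corollary combines a bound for all games with a bound for small
deviations, as in~\cite{V08}. Say that a pool has {\it share} $\rho\in(0,1]$ if
some distribution $\nu$ on $X$ satisfies
$\int s^x\,\nu(dx)\ge\rho\sup_xs^x$ for every admissible gain function.

\begin{corollary}\label{share}
If a pool has share $\rho$, then $\ln^*c_j$ in (\ref{master}) and $\ln^*b$ in
(\ref{main-e}) can be replaced by $\ln^*(1/\rho)$. The same algorithm satisfies
$l_{1:T}\ge C^{-1}\epsilon\rho\sup_xs^x_{1:T}$ in every game.
\end{corollary}
{\it Proof}. Give the remaining probability to $\nu$, and include the resulting
gain in $l_t$. Then $l_t\ge\mu\rho\sup_xs^x_t$, which proves the last
statement. The estimates in the proof of Theorem~\ref{up-e} remain valid. In
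addition, $W_t\ge\mu\rho g^j_{1:t}$. So level $j$ gains at most $c_j(1+1/\mu)$
at the steps with $W_{t-1}<\rho c_j$. At all other steps the distance satisfies
$a^{m-1}<1/\rho$. These steps meet at most $\ln^*(1/\rho)+1$ groups.
$\triangle$

A pool of $n$ experts has share $1/n$, and $\ln^*n$ is negligible in comparison
with $\ln n$. This is why the iterated logarithm is not seen in the usual bounds
for finite pools. The pool of prices with bids in $[1,h]$ has share
$\rho=1/(1+\ln h)$: take an atom $\rho$ at 1 and the density $\rho/x$ on
$[1,h]$. So by Theorem~\ref{low-e} the term $\ln^*(1/\rho)$ is also optimal.

\section{Optimal algorithm for the realized gain}\label{realized}

The capital of Section~\ref{expected} may come from a huge gain of tiny
probability. Theorem~\ref{low-r} shows that this cannot be avoided with an
overhead of order $\ln^*b$. We now attain the order $\ln\ln b$ which that
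theorem allows. In this section $c_j=2^j$, and $C$ denotes absolute constants.

\begin{theorem}\label{up-r}
Let $0<\epsilon,\delta<1$, and let the levels $A_j$ be arbitrary. There is a
master algorithm such that, for every game and every $T$, with probability at
least $1-\delta$
\begin{equation}\label{master-r}
s_{1:T}\ge(1-\epsilon)g^j_{1:T}-\frac{C\ln(3/\delta)}{\epsilon^2}\,c_j\ln(j+2)
\qquad\mbox{for all }j.
\end{equation}
With $\ln^2(j+2)$ in place of $\ln(j+2)$, there is a master algorithm for which
(\ref{master-r}) holds with probability at least $1-\delta$ for all $T$
simultaneously. In this case the gain functions may depend on the past choices
of Learner.
\end{theorem}

The proof rests on a search procedure which uses the order of the levels: a
success at one level counts for all lower levels. Put
$$
y^j_t=g^j_t/c_j\in[0,1],\qquad \pi_j=\frac1{(j+1)(j+2)},\qquad
Z_j=2+2\ln\frac1{\pi_j}.
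$$
If the search follows level $i$ with probability $q^i_t$, then level $j$
receives the {\it credit}
$$
\sigma^j_t=\sum_{i\ge j}q^i_ty^i_t .
$$
For $i\ge j$ we have $\min\{s,c_j\}/c_j\ge\min\{s,c_i\}/c_i$. So the gain of
the search, truncated at $c_j$, has mean at least $c_j\sigma^j_t$.

Let $K_j\ge1$ be thresholds such that both $K_j$ and $Z_j/K_j$ are
nondecreasing. Let $u_t$ be the least $u\ge0$ such that
$\sigma^j_{1:t-1}<K_j$ for all $j\ge u$. The levels $j\ge u_t$ are {\it open} at
step $t$, and the others are {\it closed}. A closed level remains closed.

\medskip
{\bf Ordered search}. Initially $w_j=\pi_j$ for all $j$.

\noindent FOR $t=1,2,\dots$

Put $u=u_t$, $\eta=1/(2K_u)$ and $F_i=w_u+\dots+w_i$ for $i\ge u$.

Define $q^i_t=w_i/(Z_uF_i)$ for $i\ge u$, and $q^i_t=0$ for $i<u$. Any unused
probability goes to level 0 and earns no credit.

Observe the gains, and replace all $w_j$, $j\ge u$, simultaneously by
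\begin{equation}\label{update}
w_j(1+\eta y^j_t)\prod_{i\ge j}\left(1+\frac{\eta y^i_tw_i}{F_i}\right)^{-1}.
\end{equation}

\noindent ENDFOR

\begin{lemma}\label{ordered}
The ordered search is well defined, and $\sum_iq^i_t\le1$ for all $t$. For
every $j$, the sum of $y^j_t$ over the steps at which level $j$ is open is at
most $4K_jZ_j$.
\end{lemma}
{\it Proof}. We prove by induction that at the beginning of step $t$ the open
levels have total weight at most 1, and that every open level satisfies
\begin{equation}\label{inv}
w_j\ge\pi_j\exp\left(\frac{y^j_{1:t-1}}{4K_j}
-\frac{Z_j\sigma^j_{1:t-1}}{2K_j}\right).
\end{equation}
Both statements hold for $t=1$. Suppose that they hold at step $t$. The earlier
sequences $q$ are summable, so $\sigma^j_{1:t-1}\to0$ as $j\to\infty$, and
$u=u_t$ is finite. Since level $u$ is open, (\ref{inv}) gives
$$
\ln(1/w_u)\le\ln(1/\pi_u)+Z_u/2=Z_u-1.
$$
Hence, by an estimate familiar from learning with one-sided
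feedback~\cite{CGGG17},
$$
\sum_{i\ge u}\frac{w_i}{F_i}\le1+\sum_{i>u}\ln\frac{F_i}{F_{i-1}}
\le1+\ln\frac1{w_u}\le Z_u .
$$
So $\sum_iq^i_t\le1$, and the products in (\ref{update}) converge.

Denote $\alpha_i=\eta y^i_tw_i/F_i$. For every $n\ge u$ we have the identity
\begin{equation}\label{identity}
\sum_{j=u}^nw_j(1+\eta y^j_t)\prod_{i=j}^n(1+\alpha_i)^{-1}=F_n .
\end{equation}
Indeed, put $F_{u-1}=0$. If the sum for $n-1$ equals $F_{n-1}$, then the sum
for $n$ equals $(F_{n-1}+w_n+\eta y^n_tw_n)/(1+\alpha_n)=F_n$. The factors with
$i>n$ can only decrease the terms of (\ref{identity}). So the total weight
after the update is at most 1.

For $j\ge u$ we have $\ln(1+\eta y^j_t)\ge\eta y^j_t/2\ge y^j_t/(4K_j)$ and
$$
\sum_{i\ge j}\ln(1+\alpha_i)\le\sum_{i\ge j}\alpha_i
=\frac{Z_u\sigma^j_t}{2K_u}\le\frac{Z_j\sigma^j_t}{2K_j}.
$$
This proves (\ref{inv}) at step $t+1$ and completes the induction.

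If level $j$ is open at step $t$, then $w_j\le1$ and $\sigma^j_{1:t-1}<K_j$. By
(\ref{inv}) we get $y^j_{1:t-1}\le4K_j(Z_j-1)$. Therefore
$y^j_{1:t}\le4K_jZ_j$. $\triangle$

\medskip
{\it Proof of Theorem~\ref{up-r}}. Put $\mu=\epsilon/3$ and
$K_j=3\Lambda_j/\mu^2$. Here $\Lambda_j=\ln(3/\delta)$ for the first statement,
and $\Lambda_j=Z_j\ln(3/\delta)$ for the second. In both cases the thresholds
have the required properties.

Run the ordered search. In parallel, run the algorithm of Theorem~\ref{up-e},
with $\mu$ in place of $\epsilon$, on the gains
$$
\tilde g^j_t=g^j_t\,1_{j<u_t}.
$$
Denote by $\tilde l_t$ its expected one-step gain in this modified game. At
each step Learner follows the search with probability $\mu$ and the second
algorithm with probability $1-\mu$, using fresh randomness. Both components are
updated at every step. By Theorem~\ref{up-e} and Lemma~\ref{ordered}, for any
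sequence of gain functions and all $T$ and $j$,
\begin{equation}\label{tilde}
\tilde l_{1:T}\ge(1-\mu)g^j_{1:T}-c_j\left(4K_jZ_j+\ln^*c_j+C/\mu\right).
\end{equation}
Both $Z_j$ and $\ln^*c_j$ are $O(\ln(j+2))$, and $(1-\mu)^3\ge1-\epsilon$. So it
suffices to prove that, with the stated probability,
\begin{equation}\label{enough}
s_{1:T}\ge(1-\mu)^2\,\tilde l_{1:T}.
\end{equation}
We show that the realized gain of the search covers the random shortfall of
the second algorithm.

Let $U_t\in[0,B]$ be an adapted sequence with conditional means $M_t$, and let
$0<\gamma<1$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, the process
$\exp\left(\frac{2\gamma}B((1-\gamma)M_{1:T}-U_{1:T})\right)$ is a
supermartingale. By Ville's maximal inequality, with probability at least
$1-e^{-\Lambda}$,
\begin{equation}\label{ville}
U_{1:T}\ge(1-\gamma)M_{1:T}-\frac{B\Lambda}{2\gamma}\qquad\mbox{for all }T.
\end{equation}
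Below we condition on the past and on the current gain function.

Fix a level $n$. Let $\xi_t=\min\{s_t,c_n\}$ if the search is followed at step
$t$, and $\xi_t=0$ otherwise. Put $\zeta_t=\min\{s_t,c_n\}-\xi_t$. Let $D_n$ be
the event that (\ref{ville}), with $B=c_n$ and $\Lambda=\Lambda_n$, holds for
$\xi$ with $\gamma=\frac12$ and for $\zeta$ with $\gamma=\mu$. Then
$P(D_n)\ge1-2e^{-\Lambda_n}$.

If $u_T=0$, then $\tilde l_{1:T}=0$ and (\ref{enough}) is trivial. Suppose that
$u_T=n+1$ and that $D_n$ occurs. By the definition of $u_T$ we have
$\sigma^n_{1:T}\ge K_n$. So the conditional means of $\xi_1,\dots,\xi_T$ add up
to at least $\mu K_nc_n$. Every level which is closed at a step $t\le T$ has
range at most $c_n$. So the conditional mean of $\zeta_t$ is at least
$(1-\mu)\tilde l_t$. It follows that
$$
s_{1:T}\ge\xi_{1:T}+\zeta_{1:T}\ge(1-\mu)^2\,\tilde l_{1:T}
+c_n\left(\frac{\mu K_n}2-\Lambda_n-\frac{\Lambda_n}{2\mu}\right).
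$$
The last term is nonnegative by the choice of $K_n$, which gives
(\ref{enough}).

If the game and $T$ are fixed, then $u_T$ is not random. Only one event $D_n$
is needed, and it fails with probability at most $2\delta/3$. For the second
statement we use all the events $D_n$. In this case
$e^{-\Lambda_n}\le\pi_n\delta/3$. So the probability that one of them fails is
again at most $2\delta/3$. $\triangle$

\begin{corollary}\label{cor-r}
If a pool is $(\epsilon,\kappa)$-learnable in bounded games, then for any
$0<\delta<1$ some algorithm satisfies (\ref{main-r}).
\end{corollary}
{\it Proof}. Take the levels of Corollary~\ref{cor-e}, and apply
(\ref{master-r}) to the level with $b\le2^j<2b$. $\triangle$

{\bf Remark}. By Theorem~\ref{low-r}, the dependence on $b$ in (\ref{main-r})
is optimal for all fixed $\epsilon<\frac12$ and $\delta<1$. We do not claim
that the dependence on $\epsilon$ and $\delta$ is optimal. For a bound which
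holds at all steps simultaneously, our results leave a gap between $\ln\ln b$
and $(\ln\ln b)^2$.

\appendix

\section{Learning Lipschitz gains on an unbounded domain}\label{lip}

Let the experts be the points $x\in\mathbb R^n$. Let every gain function be
nonnegative, 1-Lipschitz and equal to zero at the origin. No concavity is
assumed, and there is no bound on $\|x\|$.

\begin{proposition}
For every $T$ there is an algorithm such that, for all $x\in\mathbb R^n$,
$$
s^x_{1:T}-l_{1:T}\le C(1+\|x\|)\left(\sqrt{nT\ln(3T)}+\ln^*\|x\|\right),
$$
where $C$ is an absolute constant. Conversely, let $n=1$. For every $T$ and
every algorithm there are a game and a point $x\ge\frac12$ with
$\ln^*x\le T+4$ such that $s^x_{1:T}-l_{1:T}\ge(T-\frac12)x$.
\end{proposition}
{\it Proof}. On the ball of radius $c_j=2^j$ all gains lie in $[0,c_j]$. This
ball contains a $(c_j/T)$-net of at most $(3T)^n$ points. For $N$ experts with
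gains in $[0,c]$, the algorithm of exponential weights has regret at most
$c\sqrt{(T/2)\ln N}$~\cite[Theorem~2.2]{CL06}. Let $A_j$ be this algorithm on
the net. Its regret with respect to the ball is at most
$c_j(1+\sqrt{nT\ln(3T)})$. Now apply Theorem~\ref{up-e}, with
$\epsilon=T^{-1/2}$, to the least $j$ such that $c_j\ge\|x\|$.

For the converse, represent a bid $v$ by the gain function
$\max\{0,\min\{x,v-x\}\}$. This function vanishes for $x\le0$, and for $x>0$ it
does not exceed the gain of the price $x$. So any algorithm for these functions
gives an algorithm for the pool of prices with at least the same gain. Apply
Theorem~\ref{low-e} with $h=\tau_{T+4}$, and put $x=b/2$. All bids are at least
$2x$, so $s^x_{1:T}=Tx$, while $l_{1:T}\le x/2$. $\triangle$

Thus no regret bound of the form $(1+\|x\|)\,o(T)$ holds uniformly in $x$, and
the extra dependence on the norm which is needed is of order
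$\|x\|\ln^*\|x\|$.

\end{document}
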